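# Minimax Limits of Projected Estimation for Matrix Factor Models with Mixing Errors

Claude

*Autonomous unpublished manuscript*

The projected estimator of Yu, He, Kong and Zhang recovers the row loading space of a $p_1\times p_2$ matrix factor model from $T$ observations with squared error $O_p\{(Tp_2)^{-1}+(p_1p_2)^{-2}+(Tp_1)^{-2}\}$. The last term dominates when $p_2\gg Tp_1^2$. It arises because the projection is estimated from the data being projected, so sample splitting might be expected to remove it for a mixing series. We determine how far any estimator can reduce it, for strong bounded factors, bounded loadings and weakly correlated sub-Gaussian errors. Under $\rho$-mixing at rate $h^{-a}$ with $a>1$, the minimax rate is obtained by multiplying the last term by $\min\{1,p_1^{1/2}T^{-a-1/2}\}$. Under either $\rho$-mixing or $\alpha$-mixing at this rate, the original bound is minimax exactly when $p_2\lesssim Tp_1^2$ or $p_1\gtrsim T^{2a+1}$. When $p_1\gg T$, the whole term survives for series whose maximal correlation between past and future tends to zero, although it disappears under $\beta$-mixing. Under an additional fourth-order condition on products of factors and errors, the exact multiplier is $T^{-2a}$ for $0\le a\le2$.

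## 1 Introduction

Factor models for matrix time series describe a table of variables through a few row factors and a few column factors. The model of Wang et al. (2019) is
$$X_t=RF_tC^\top+E_t,\qquad t=1,\dots,T,\tag{1.1}$$
where $X_t$ is $p_1\times p_2$, $F_t$ is a latent $k_1\times k_2$ factor matrix, $R$ and $C$ are deterministic loadings, and $E_t=(e_{t,ij})$ is the error.

Chen and Fan (2023) estimated $R$ and $C$ from the row and column sample covariances. Yu et al. (2022), hereafter YHKZ, first projected the data on an estimate of $C$. Put
$$r(\gamma)=\frac1{Tp_2}+\frac1{p_1^2p_2^2}+\frac{\gamma}{T^2p_1^2}.\tag{1.2}$$
For $\alpha$-mixing factors and errors satisfying moment conditions, their Corollary 3.1 bounds the squared error for $R$ by $r(1)$. He et al. (2024) identified the method with least squares, and Barigozzi et al. (2023) extended it to tensors. The closest lower bounds are those of Han et al. (2024), whose errors are Gaussian and independent over time. We know of no lower bound for (1.1) that reflects serial dependence of the errors.

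The third term of (1.2) is the one most open to doubt. It is a bias caused by using the same errors twice. The usual remedy is to estimate the nuisance parameter on a distant block of time, as Semenova et al. (2023) do in panel regression. Such arguments replace distant blocks by independent copies, which is possible under $\beta$-mixing. Dehling (1983) showed that this replacement can fail under $\alpha$-mixing in infinite dimensions. We show that in model (1.1) the failure has a cost that every estimator must pay.

We work with strong bounded factors, bounded loadings, and sub-Gaussian errors satisfying the weak correlation assumption of YHKZ. Write
$$\gamma_a=\min\{1,\;p_1^{1/2}T^{-a-1/2}\}.$$
The table gives the multiplier $\gamma$ in the minimax rate $r(\gamma)$.

| Dependence over time | $\gamma$ |
|---|---|
| $\rho(h)\lesssim h^{-a}$, $a>1$ | $\gamma_a$ |
| $\alpha(h)\lesssim h^{-a}$, $a>1$ | between $\gamma_a$ and $\gamma_a^{2a/(2a+1)}$ |
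| $\rho(1)\lesssim(T/p_1)^{1/2}$, $p_1\ge T$ | $1$ |
| $\beta(\lfloor T/3\rfloor)\to0$ | $0$ |
| $\alpha(h)\lesssim h^{-a}$ or $\rho(h)\lesssim h^{-a}$, $0\le a\le2$, with Assumption E\* | $T^{-2a}$ |

Assumption E\* is a strong form of Assumption E.2 of YHKZ. The first four rows do not impose it, and we prove that the projected estimator keeps the rate $r(1)$ without it. The first row is the main result. The fourth follows from standard decoupling and is included for contrast.

Section 2 describes the estimator that attains the upper bounds and the model behind the lower bounds. Section 3 states the assumptions and theorems, and Section 4 discusses what remains open. All proofs are in the Supplementary Material.

We finish with notation. The spectral, Frobenius and maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$, and $[n]=\{1,\dots,n\}$. Limits are taken along any sequence with $\min\{T,p_1,p_2\}\to\infty$. Positive constants $c$ depend only on the constants $a$ and $K$ of Section 3. We write $x\lesssim y$ for $x\le cy$, or for $x=O_p(y)$ uniformly over the class of models when $x$ is random.

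## 2 Matrix factor model and split projected estimator

### 2.1 Minimax rates

Let $P_R$ be the projection on the column space of $R$. We use the loss
$$\mathcal D^2(\hat R,R)=1-k_1^{-1}\operatorname{tr}(P_{\hat R}P_R),$$
whose square root is a metric. Estimators may use $k_1$ and $k_2$. We call $r$ a *lower bound* for a class $\mathcal P$ if, for some $c>0$,
$$\liminf\ \inf_{\hat R}\ \sup_{P\in\mathcal P}P\{\mathcal D^2(\hat R,R)\ge cr\}>0.$$
It is the *minimax rate* if, in addition, some estimator has $\mathcal D^2\lesssim r$ over $\mathcal P$. Results for $C$ follow by transposition.

### 2.2 Split projected estimation

Let $n$ be the largest power of two not exceeding $T/3$. Set $I=\{1,\dots,n\}$ and $J=\{T-n+1,\dots,T\}$.

**Algorithm 1** (Split projected estimator).

*Input:* $X_1,\dots,X_T$ and $k_1,k_2$. *Output:* $\check R$.

1. Let $\hat V$ hold the leading $k_2$ eigenvectors of $\sum_{s\in I}X_s^\top X_s$.
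2. Let $\check R/\sqrt{p_1}$ hold the leading $k_1$ eigenvectors of $\sum_{t\in J}X_t\hat V\hat V^\top X_t^\top$.

Taking $I=J=[T]$ instead gives the estimator $\tilde R$ of YHKZ. Neither estimator uses the mixing rate.

### 2.3 A model with phase noise

The lower bounds for the third term use observations
$$x_{t,ij}=\varepsilon_t\cos(\phi_j+\xi_{t,ij}),\tag{2.1}$$
where the $\varepsilon_t$ are random signs and $\xi$ is conditionally Gaussian. If $\xi_{t,ij}$ has variance $v_i$, then (2.1) is a one-factor model with $R_i\propto e^{-v_i/2}$ and $C_j\propto\cos\phi_j$.

When $\phi_j$ is uniform on the circle, the law of column $j$ depends only on the variances of the differences $\xi_{s,ij}-\xi_{t,lj}$. These do not determine $v_i$, a fact familiar from variograms (Matheron, 1973). A change in $R$ can therefore be traded for a small covariance at all lags.

The difficulty is to make that covariance compatible with mixing. We make it random, with a separate hidden vector for each of many pairs of time blocks. No hidden vector enters the conditional laws of both the past and the future, and this keeps their maximal correlation small.

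## 3 Theoretical Results

### 3.1 Technical assumptions

Let $\alpha(h)$, $\beta(h)$ and $\rho(h)$ be the usual mixing coefficients of the joint process $(F_t,E_t)$; see Bradley (2005). In particular, $\rho(h)$ is the largest correlation between a square-integrable function of the process up to some time $t$ and one of the process from time $t+h$ on. We have $\alpha\le\min\{\beta,\rho\}$. Fix $a\ge0$ and any constant $K$ that is large enough in terms of $a$.

**Assumption A. Mixing.** $\alpha(h)\le Kh^{-a}$ for all $h\ge1$. The stronger **Assumption A′** is $\rho(h)\le Kh^{-a}$.

**Assumption B. Factors.** $k_1,k_2\le K$, $\mathbb EF_t=0$ and $\|F_t\|\le K$. For each interval of at least $T/6$ times, with probability at least $1-K/T$, the averages of $F_tF_t^\top$ and $F_t^\top F_t$ over it have all eigenvalues at least $1/K$.

**Assumption C. Loadings.** $R^\top R=p_1I_{k_1}$, $C^\top C=p_2I_{k_2}$ and $\|R\|_{\max},\|C\|_{\max}\le K$.

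**Assumption D. Weakly correlated errors.** $\mathbb Ee_{t,ij}=0$ and $\mathbb Ee_{t,ij}^8\le K$. For all $t,i,i',j,j'$,
$$\sum_{s,l,q}|\mathbb Ee_{t,ij}e_{s,lq}|\le K,\qquad\sum_{l,q}|\mathbb Ee_{t,lj}e_{t,iq}|\le K,$$
and $\sum_{s,l,q}|\operatorname{Cov}(\cdot,\cdot)|\le K$ for each of the pairs
$$(e_{t,ij}e_{t,i'j},\,e_{s,iq}e_{s,lq}),\quad(e_{t,ij}e_{t,ij'},\,e_{s,lj}e_{s,lq}),\quad(e_{t,ij}e_{t,i'j'},\,e_{s,ij}e_{s,lq}),\quad(e_{t,i'j}e_{t,ij'},\,e_{s,lj}e_{s,iq}).$$

**Assumption S. Sub-Gaussian errors.** For all matrices $A_1,\dots,A_T$,
$$\mathbb E\Big[\exp\Big\{\sum_t\operatorname{tr}(A_t^\top E_t)\Big\}\Bigm|F_1,\dots,F_T\Big]\le\exp\Big(K\sum_t\|A_t\|_F^2\Big).$$

Let $\mathcal P_a^\alpha$ be the class of models satisfying A–D and S. Let $\mathcal P_a^\rho$ be its subclass satisfying A′.

For $a>1$, Assumption A implies the mixing condition of YHKZ. Assumptions B and C are uniform, bounded analogues of theirs, and Assumption D is the same as theirs. Assumption S implies their E.1. As in their paper, the process need not be stationary, and the errors need not be independent of the factors.

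### 3.2 Minimax rates under mixing

We first record that the bound of YHKZ holds in these classes.

**Proposition 3.1.** *Under Assumptions B, C and S, both $\tilde R$ and $\check R$ satisfy $\mathcal D^2\lesssim r(1)$.*

**Theorem 3.1 (Minimax rate).** *Let $a>1$.*

1. *The minimax rate over $\mathcal P_a^\rho$ is*
$$r(\gamma_a)=\frac1{Tp_2}+\frac1{p_1^2p_2^2}+\frac1{T^2p_1^2}\min\Big\{1,\frac{\sqrt{p_1}}{T^{a+1/2}}\Big\},$$
*and $\check R$ attains it.*
2. *Over $\mathcal P_a^\alpha$, the rate $r(\gamma_a)$ is a lower bound, and $\mathcal D^2(\check R,R)\lesssim r(\gamma_a^{2a/(2a+1)})$.*

Comparing the terms gives the following.

**Corollary 3.1.** *Let $a>1$. Over either class, $r(1)$ is the minimax rate if and only if*
$$\min\{p_2/(Tp_1^2),\ T^{2a+1}/p_1\}=O(1).$$
*Over $\mathcal P_a^\rho$, the rate $(Tp_2)^{-1}$ is attainable if and only if $T\lesssim p_1^2p_2$ and $p_2\lesssim\max\{Tp_1^2,\ T^{a+3/2}p_1^{3/2}\}$.*

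Thus, when $p_1\gtrsim T^{2a+1}$, no splitting, bias correction or further iteration improves on the worst-case rate of a single projection.

### 3.3 Nearly independent observations

The next result shows that the type of mixing matters even when the coefficients are very small.

**Theorem 3.2 (Separation of mixing conditions).** *Consider models satisfying B, C, D and S.*

1. *If $p_1\ge T$, the minimax rate over those with $\rho(1)\le K(T/p_1)^{1/2}$ is $r(1)$.*
2. *For any nonnegative sequence $b_T\to0$, the minimax rate over those with $\beta(\lfloor T/3\rfloor)\le b_T$ is $r(0)$, and $\check R$ attains it.*

When $p_1\gg T$, every function of the past in part 1 is asymptotically uncorrelated with every function of the future. Yet for $p_2\ge Tp_1^2$, the rate exceeds that for serially independent data by a factor of order $p_2/(Tp_1^2)$.

### 3.4 Rates under a fourth-order condition

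Let $f_t$ be a fixed entry of $F_t$, and let $B$ be an interval of times. Define
$$\zeta_B=T^{-1/2}\sum_{t\in B}f_tE_t.\tag{3.1}$$

**Assumption E\*.** For any four matrices $\zeta^1,\dots,\zeta^4$ of the form (3.1) and all $i,i',j,j'$,
$$\sum_q|\mathbb E\zeta^1_{ij}\zeta^2_{iq}|+\sum_l|\mathbb E\zeta^1_{ij}\zeta^2_{lj}|\le K,$$
$$\sum_{l,q}|\operatorname{Cov}(\zeta^1_{ij}\zeta^2_{i'j},\zeta^3_{iq}\zeta^4_{lq})|+\sum_{l,q}|\operatorname{Cov}(\zeta^1_{ij}\zeta^2_{ij'},\zeta^3_{lj}\zeta^4_{lq})|\le K.$$

This is E.2 of YHKZ, imposed on all intervals and with the absolute values inside the sums. It forces the bias caused by the estimated projection to be almost deterministic.

**Theorem 3.3.** *Restrict $\mathcal P_a^\alpha$ or $\mathcal P_a^\rho$ to models satisfying E\*. Then $r(T^{-2a})$ is a lower bound for every $a\ge0$. For $0\le a\le2$ it is the minimax rate, and $\check R$ attains it.*

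The proof of the bound $r(1)$ in YHKZ does not use the mixing coefficients. The case $a=0$ shows that, under the remaining assumptions, their bound is optimal for all shapes $(T,p_1,p_2)$.

**Remark 3.1.** As printed, E.2 has the absolute values outside the sums. Those sums vanish if $X_t$ is replaced by $\left(\begin{smallmatrix}X_t&-X_t\\-X_t&X_t\end{smallmatrix}\right)$. For $a>1$ and even dimensions, our examples therefore give the lower bound $r(\gamma_a)$ under Assumptions A–E of YHKZ read literally. Their proof uses a stronger form of E.2, however, and Theorem 3.3 addresses that reading.

## 4 Conclusions and discussions

Polynomial $\alpha$-mixing or $\rho$-mixing does not allow the third term of the projected estimator's rate to be discarded. We found its exact size under $\rho$-mixing. Under both conditions, we found the exact range of dimensions in which the original bound is optimal. These distinctions matter only for very unbalanced arrays, with $p_2\gg Tp_1^2$. Otherwise $\tilde R$ is minimax in all the classes considered.

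Three questions remain open.

- The bounds under $\alpha$-mixing need not match when $p_1\ll T^{2a+1}$.
- Theorem 3.3 has no matching upper bound for $a>2$.
- Our main example is nonstationary, and its errors depend on the sign of the factor. Stationarity, or independence of factors and errors, may give faster rates.

---

# Supplementary Material

Section A proves all the upper bounds. Section B proves the lower bound $r(0)$ and the lower bound of Theorem 3.3. Section C constructs the examples for Theorems 3.1 and 3.2. Throughout, $\min\{T,p_1,p_2\}$ is large.

## A Proof of the upper bounds

Put $N=Tp_1p_2$, $U=R/\sqrt{p_1}$ and $V=C/\sqrt{p_2}$. Let $\mathcal E$ be the $Tp_1\times p_2$ matrix that stacks the $E_t$, with submatrices $\mathcal E_I$ and $\mathcal E_J$. Let $Z_J(M)$ be the matrix formed by placing $E_tM$, $t\in J$, side by side.

The symbol $u$ denotes a column of $U$. Bounds involving $u$, $\zeta_I$ or $\zeta_J$ refer to the maximum over the boundedly many choices of the column and of the factor entries in (3.1).

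By Assumption S and the usual net argument (Vershynin, 2018, Section 4.4),
$$\begin{gathered}\|\mathcal E\|^2\lesssim Tp_1+p_2,\qquad\|\mathcal EV\|^2\lesssim Tp_1,\qquad\sup_{\|v\|=1}\|Z_J(v)\|^2\lesssim T+p_1+p_2,\\ \|\zeta_J\|^2\lesssim p_1+p_2,\qquad\|\zeta_JV\|^2\lesssim p_1,\qquad\|\zeta_I^\top u\|^2\lesssim p_2.\end{gathered}\tag{A.1}$$

### A.1 Proof of Proposition 3.1 and the upper bounds in Theorem 3.2

Let $Y=QB+Z$, where $Q$ has $k$ orthonormal columns. Suppose that the $k$ singular values of $B$ are of order $\sqrt N$, and that $\|Z\|=o_p(\sqrt N)$. Let $\hat Q$ and $\hat\Lambda$ hold the leading $k$ eigenvectors and eigenvalues of $YY^\top$. Weyl's inequality gives $\|\hat\Lambda^{-1}\|\lesssim N^{-1}$. Expanding $\hat Q=YY^\top\hat Q\hat\Lambda^{-1}$ gives
$$\hat Q=QH+ZB^\top Q^\top\hat Q\hat\Lambda^{-1}+ZZ^\top\hat Q\hat\Lambda^{-1},\qquad H=BY^\top\hat Q\hat\Lambda^{-1}=O_p(1).\tag{A.2}$$

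Apply this first to $Y=(X_s^\top)_{s\in I}$, with $Q=V$, $B=\sqrt{p_1p_2}\,(F_s^\top U^\top)_{s\in I}$ and $Z=\mathcal E_I^\top$. Write the result as $\hat V=VH+D_1+D_2$, and put $D=D_1+D_2$. Each column of $D_1$ is a linear combination of the vectors $\zeta_I^\top u$ with coefficients $O_p(N^{-1/2})$. By (A.1),
$$\|D\|\lesssim(Tp_1)^{-1/2}+p_2^{-1}.\tag{A.3}$$
In particular, the singular values of $V^\top\hat V$ tend to one.

Next apply (A.2) to $Y=(X_t\hat V)_{t\in J}$, with $Q=U$, $B=\sqrt{p_1p_2}\,(F_tV^\top\hat V)_{t\in J}$ and $Z=Z_J(\hat V)$. This gives
$$\mathcal D^2(\check R,R)\lesssim N^{-1}\|\zeta_J\hat V\|^2+N^{-2}\|Z_J(\hat V)\|^4.\tag{A.4}$$
By (A.1) and (A.3), $\|\zeta_J\hat V\|^2\lesssim p_1+p_2/(Tp_1)$ and $\|Z_J(\hat V)\|^2\lesssim T+p_1+p_2$. Hence (A.4) is $O_p\{r(1)\}$. The argument also applies to $I=J=[T]$. This proves Proposition 3.1 and the upper bound in Theorem 3.2(1).

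If the blocks $I$ and $J$ were independent, conditioning on $\hat V$ would give $\|\zeta_J\hat V\|^2\lesssim p_1$ and $\|Z_J(\hat V)\|^2\lesssim T+p_1$. Their joint law is within $\beta(\lfloor T/3\rfloor)$ of the product law in total variation. These bounds therefore hold in the setting of Theorem 3.2(2), and (A.4) gives $r(0)$. ∎

### A.2 Proof of the upper bounds in Theorems 3.1 and 3.3

By Proposition 3.1 we may assume $p_2\ge Tp_1^2$, and for Theorem 3.1 also $\gamma_a<1$. Put $\omega=\|\mathcal E\|/\sqrt{p_2}$. The net argument gives
$$P\{\omega>c(1+x)\}\le e^{-p_2x^2},\qquad x\ge0.\tag{A.5}$$

Let $\xi$ and $\eta$ be Hilbert-valued functions of the process up to time $t$ and from time $t+h$ on, respectively. Put $\Delta=|\mathbb E\langle\xi,\eta\rangle-\langle\mathbb E\xi,\mathbb E\eta\rangle|$. Under A′, applying the definition of $\rho$ to each coordinate gives
$$\Delta\le Kh^{-a}\|\xi\|_{L^2}\|\eta\|_{L^2}.\tag{A.6}$$
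Dehling and Philipp (1982) proved that $\Delta\le15\,\alpha(h)^{1-2/m}\|\xi\|_{L^m}\|\eta\|_{L^m}$ for $m>2$. Take $m=2+\log T$. Then $h^{2a/m}\le e^{2a}$, and $\|1+\omega^3\|_{L^m}\le c$ by (A.5). So, under A,
$$\Delta\le ch^{-a}b_1b_2\quad\text{whenever }\|\xi\|\le b_1(1+\omega^3)\text{ and }\|\eta\|\le b_2(1+\omega^3).\tag{A.7}$$

Let $y$ be a unit vector determined by block $I$. Let $G$ be $\zeta_J$ or $\mathcal E_J$, and let $q$ be its number of rows. Then $\|G^\top G\|_F\le c\sqrt q\,p_2\omega^2$ and $\|\mathbb EG^\top G\|\le cq$. By (A.7),
$$\mathbb E\|Gy\|^2=\mathbb E\langle yy^\top,G^\top G\rangle\le c(q+T^{-a}\sqrt q\,p_2).\tag{A.8}$$

Since $p_2\ge Tp_1^2$, equations (A.1)–(A.3) give $\|D\|^2\lesssim(Tp_1)^{-1}$ and
$$\|D_2\|^2\lesssim N^{-2}\|\mathcal E\|^2\big(\|\mathcal EV\|^2+\|\mathcal E\|^2\|D\|^2\big)\lesssim N^{-1}+(Tp_1)^{-3}.$$
Applying (A.8) to the normalized columns of $D_2$ and $D$ yields
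$$\frac{\|\zeta_JD_2\|^2}N\lesssim\frac1{Tp_2}+\frac{T^{-a}\sqrt{p_1}}{(Tp_1)^4},\qquad\frac{\|\mathcal E_JD\|_F^2}N\lesssim\frac1N+\frac{T^{-a}}{(Tp_1)^{3/2}}.$$
Also $\|Z_J(V)\|^2\lesssim T+p_1$ and $\|Z_J(D)\|\le\|\mathcal E_JD\|_F$. Substituting in (A.4), and using the form of $D_1$, we obtain
$$\mathcal D^2(\check R,R)\lesssim r(0)+\frac{\|b\|^2+T^{-a-2}+T^{-2a}}{T^2p_1^2},\qquad b=p_2^{-1}\zeta_J\zeta_I^\top u.$$

The sum $T^{-a-2}+T^{-2a}$ is at most $2\gamma_a$ when $a>1$, and at most $2T^{-2a}$ when $a\le2$. Moreover $(p_1/p_2)(Tp_1)^{-2}\le(Tp_2)^{-1}$. The next lemma therefore completes the proof. ∎

**Lemma A.1.** *Assume A, B, C, S and $p_2\ge Tp_1^2$. Then $\mathbb E\|b\|^2\le c(p_1/p_2+\gamma)$ in each of these cases:*

1. *A′ holds, $a>1$, $\gamma_a<1$ and $\gamma=\gamma_a$;*
2. *$a>1$, $\gamma_a<1$ and $\gamma=\gamma_a^{2a/(2a+1)}$;*
3. *E\* holds and $\gamma=T^{-2a}$.*

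*Proof.* Let $f'$ and $f$ be the factor entries in $\zeta_I$ and $\zeta_J$. For powers of two $x,x'\le n$, divide $I$ into consecutive intervals $I_k$ of length $x$, and $J$ into consecutive intervals $J_l$ of length $x'$. Put
$$y_k=p_2^{-1/2}\sum_{s\in I_k}f'_sE_s^\top u,\qquad G_l=p_2^{-1/2}\sum_{t\in J_l}f_tE_t.$$
These are centered, and $b=T^{-1}\sum_{k,l}G_ly_k$. The Cauchy–Schwarz inequality and Assumption S give
$$\begin{gathered}\Big\|\sum_ky_ky_k^\top\Big\|\le cx\omega^2,\qquad\Big\|\sum_lG_l^\top G_l\Big\|\le cx'\omega^2,\\ \mathbb E\|y_k\|^2\le cx,\qquad\mathbb E\|G_l\|_F^2\le cx'p_1,\qquad\|\mathbb EG_l^\top G_l\|\le cx'p_1/p_2.\end{gathered}\tag{A.9}$$

The two sums in (A.9) have ranks at most $n/x$ and $np_1/x'$. Their Frobenius norms are thus at most $c\omega^2\sqrt{nx}$ and $c\omega^2\sqrt{np_1x'}$. Their inner product is $\sum_{k,l}\|G_ly_k\|^2$, and the inner product of their means is at most $cn^2p_1/p_2$. Applying (A.7) across the gap between $I$ and $J$ gives
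$$\Theta(x,x'):=n^{-2}\,\mathbb E\Big[(1+\omega^2)\sum_{k,l}\|G_ly_k\|^2\Big]\le c\Big(\frac{p_1}{p_2}+T^{-a-1}\sqrt{p_1xx'}\Big).\tag{A.10}$$
To insert the weight $1+\omega^2$, note that $n^{-2}\sum_{k,l}\|G_ly_k\|^2\le c\omega^4$. By (A.5), the event that $\omega$ exceeds a large constant contributes at most $ce^{-p_2}$.

*Case 1.* Choose a power of two $x_0\le n$ of order $\gamma_a^{-1/(2a+1)}$. This is possible because that quantity lies in $[1,\sqrt T]$. Put $x_0'=n/x_0$. Then
$$x_0^{-a}\sqrt{x_0'/n}\le c\sqrt{\gamma_a},\qquad(x_0')^{-a}\sqrt{p_1x_0/n}\le c\sqrt{\gamma_a}.\tag{A.11}$$
At level $i\ge0$, use the lengths $x_i=\min\{2^ix_0,n\}$ and $x_i'=\min\{2^ix_0',n\}$. By (A.10),
$$\Theta_i:=\Theta(x_i,x_i')\le c(p_1/p_2+2^i\gamma_a).$$

Call two rectangles $I_k\times J_l$ of the same level *neighbors* if both their indices differ by at most one. Expand $\mathbb E\|b\|^2$ over ordered pairs of rectangles of level $0$. The neighboring pairs contribute at most $9\Theta_0$. Every other pair lies in exactly one pair of non-neighbors, of some level $i$, whose parents at level $i+1$ are neighbors.

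For the latter pairs, the index differences $(j,j')$ satisfy $2\le\max\{|j|,|j'|\}\le3$. For fixed $(j,j')$, the admissible $(k,l)$ form a product set $\mathcal K\times\mathcal L$. It thus suffices to bound, at each level, boundedly many sums
$$\Xi=n^{-2}\sum_{k\in\mathcal K}\sum_{l\in\mathcal L}\mathbb E\langle G_ly_k,\ G_{l+j'}y_{k+j}\rangle.$$
By symmetry we may assume that $j\ge2$ or $j'\ge2$.

If $j\ge2$, write the sum over $l$ as $\mathbb E\langle y_k,\sum_lG_l^\top G_{l+j'}y_{k+j}\rangle$. The first argument is centered and precedes the second by at least $x_i$ periods. By (A.9), the second has squared norm at most $cx_i'\omega^2\sum_l\|G_{l+j'}y_{k+j}\|^2$. Applying (A.6), and then Cauchy–Schwarz over at most $n/x_i$ values of $k$, gives
$$|\Xi|\le cx_i^{-a}\sqrt{x_i'/n}\ \Theta_i^{1/2}.$$

If $j'\ge2$, write the sum over $k$ as $\mathbb E\langle\sum_kG_ly_ky_{k+j}^\top,\ G_{l+j'}\rangle$. The second argument is centered and follows the first by at least $x_i'$ periods. The first has squared Frobenius norm at most $cx_i\omega^2\sum_k\|G_ly_k\|^2$. In the same way,
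$$|\Xi|\le c(x_i')^{-a}\sqrt{p_1x_i/n}\ \Theta_i^{1/2}.$$

The first situation requires $x_i<n$, so that $x_i=2^ix_0$. The second likewise requires $x_i'=2^ix_0'$. By (A.11), in both situations
$$|\Xi|\le c\,2^{-i(a-1/2)}\sqrt{\gamma_a}\,(p_1/p_2+2^i\gamma_a)^{1/2}.$$
Since $a>1$, the sum over $i$ is at most $c(p_1/p_2+\gamma_a)$.

*Case 2.* Take $x'=n$ and a power of two $x\le n$ of order $\gamma_a^{-2/(2a+1)}$. By (A.10), the pairs with $|k-k'|\le1$ contribute at most $c(p_1/p_2+\gamma_a\sqrt x)$. For $j\ge2$, (A.7) and (A.9) give
$$|\mathbb E\langle y_k,G_1^\top G_1y_{k+j}\rangle|\le c\{(j-1)x\}^{-a}xn.$$
The remaining pairs therefore contribute at most $cx^{-a}$. Both $\gamma_a\sqrt x$ and $x^{-a}$ are of order $\gamma_a^{2a/(2a+1)}$.

*Case 3.* We have $b_i=p_2^{-1}\sum_{l,j}u_l(\zeta_J)_{ij}(\zeta_I)_{lj}$ and $|u_l|\le K/\sqrt{p_1}$. Thus E\* gives $\operatorname{Var}(b_i)\le c/p_2$. For every unit vector $v$, (A.7) gives
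$$|v^\top\mathbb Eb|=p_2^{-1}|\mathbb E\langle\zeta_I^\top u,\zeta_J^\top v\rangle|\le cT^{-a}.$$
Adding the variances to the squared norm of the mean proves the claim. ∎

## B Proof of the lower bound in Theorem 3.3

All examples have $k_1=k_2=1$. It suffices to treat the terms of (1.2) separately. Throughout, the $\varepsilon_t$ are independent uniform signs, independent of all other ingredients. For $m=\lfloor p_1/2\rfloor$ and $\sigma\in\{-1,1\}^m$, put
$$d_\sigma=\tau(\sigma,-\sigma)\in\mathbb R^{p_1},$$
with a zero appended if $p_1$ is odd. The amplitude $\tau$ is chosen in each example.

### B.1 The first two terms

Both examples here are independent over time and satisfy B, C, D, S and E\*. They show that $r(0)$ is a lower bound for every class in Section 3.

*The term $(Tp_2)^{-1}$.* Let $\tau^2=(Tp_2)^{-1}$ and $X_t=\varepsilon_t(\mathbf 1+d_\sigma)\mathbf 1^\top+E_t$, with independent standard normal errors. The assumptions are immediate. Even if the signs are revealed, they and
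$$(Tp_2)^{-1}\sum_t\varepsilon_tX_t\mathbf 1-\mathbf 1\sim\mathcal N(d_\sigma,\tau^2I)$$
form a sufficient statistic. Lemma B.1 below applies with $\mu$ of order $\tau$.

*The term $(p_1p_2)^{-2}$.* Let $\theta=(p_1p_2)^{-1/2}$, let the $\psi_t$ be independent and uniform on the circle, and put
$$x_{t,ij}=\cos(\psi_t+\theta\varepsilon_t1\{i\in\mathcal I\}).$$
The factor is a multiple of $\cos\psi_t$ and $C=\mathbf 1$. The loading $R_i$ is proportional to $\cos\theta$ on $\mathcal I$ and to $1$ elsewhere. The error is $-\varepsilon_t\sin\psi_t\sin\theta\,1\{i\in\mathcal I\}$.

Assumption B follows from Chebyshev's inequality, and S from Hoeffding's lemma. Entries of $E_t$ and of (3.1) have $L^4$ norm $O(\theta)$. Each sum in D and E\* thus has at most $p_1p_2$ nonzero terms, each of size $O(\theta^2)$.

The substitution $(\psi_t,\varepsilon_t)\mapsto(\psi_t+\theta\varepsilon_t,-\varepsilon_t)$ shows that $\mathcal I=[m]$ and its complement give the same law of the data. Their loading spaces are at distance at least $c\theta^2$. Under one of the two models, any estimator errs by at least half this distance with probability at least $1/2$. ∎

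**Lemma B.1.** *Let $\sigma$ be uniform. Suppose that the data are generated from $Y\sim\mathcal N(d_\sigma,vI)$, with $v\ge\tau^2$, by a kernel not depending on $\sigma$. Let the $R_\sigma$ have positive entries, squared norm $p_1$, and*
$$p_1^{-1}\|R_\sigma-R_{\sigma'}\|^2\ge\mu^2m^{-1}\#\{i:\sigma_i\ne\sigma_i'\}.$$
*Then every estimator has $\mathcal D^2(\hat R,R_\sigma)\ge c\mu^2$ with probability at least $0.04$.*

*Proof.* This is Assouad's argument (Tsybakov, 2009). Let $\hat\sigma$ minimize $\mathcal D(\hat R,R_{\hat\sigma})$. Since the angles between the loadings are acute,
$$4\mathcal D^2(\hat R,R_\sigma)\ge\mathcal D^2(R_{\hat\sigma},R_\sigma)\ge\|R_{\hat\sigma}-R_\sigma\|^2/(2p_1).$$
Each coordinate of $\hat\sigma$ is wrong with probability at least $\Phi(-\sqrt2)>0.07$. Hence the fraction of wrong coordinates is at least $0.03$ with probability at least $0.04$. ∎

### B.2 The phase model and the third term

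Put $\delta=p_1^{-1/2}$. Let $W=(w_{st})_{s,t\le T}$ be a random array of vectors in $\mathbb R^{p_1}$, with deterministic diagonal $w_{tt}=d$. Regard $W$ as the $T\times Tp_1$ matrix with blocks $w_{st}^\top$. We require, almost surely,
$$\|W\|\le1/8,\qquad\|w_{st}\|\le T^{-1/2},\qquad\|\mathbb Ew_{st}\|_{\max}\le\delta/T\quad\text{for all }s,t.\tag{B.1}$$

Given $W$, and independently over $j\in[p_2]$, let $(z_{sj})_s$ and $(\eta_{t,ij})_{t,i}$ be standard normal vectors that are jointly Gaussian with cross-covariance $W$. Put $\xi_{t,ij}=\eta_{t,ij}+\delta z_{tj}$, and define the data by (2.1). Within a column,
$$\Omega_{si,tl}:=\operatorname{Cov}(\xi_{s,ij},\xi_{t,lj}\mid W)=1\{s=t\}\big(1\{i=l\}+\delta^2\big)+\delta(w_{st,l}+w_{ts,i}).\tag{B.2}$$
Consequently,
$$\mathbb E\{\cos(\phi_j+\xi_{t,ij})\mid W\}=e^{-(1+\delta^2)/2}\,e^{-\delta d_i}\cos\phi_j.$$

This is model (1.1) with $R_i\propto e^{-\delta d_i}$, $C_j\propto\cos\phi_j$, $F_t=\lambda\varepsilon_t$ and $e_{t,ij}=\varepsilon_t\tilde e_{t,ij}$. Here $\tilde e_{t,ij}$ is the centered cosine, and the constant $\lambda$ absorbs the normalizations.

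Call $\phi$ *regular* if $|p_2^{-1}\sum_j\cos^2\phi_j-1/2|\le p_2^{-1/4}$. For regular $\phi$, Assumptions B and C hold and $\lambda^2\to1/(2e)$. Independent uniform phases are regular with probability tending to one.

*Proof of the lower bound in Theorem 3.3.* Fix $\sigma$ and take $\tau=\delta T^{-1-a}/8$. Compare $W=0$ with the constant array $w_{st}=d_\sigma$, whose norm is at most $T^{-a}/8$. Both satisfy (B.1), so D, S and E\* hold by Lemma B.3.

For jointly Gaussian vectors, the maximal correlation equals the largest canonical correlation (Kolmogorov and Rozanov, 1960). Adjoining independent signs does not change it. Hence $\rho(1)\le cT^{-a}$, and A′ holds.

With uniform phases, the two models give the same law of the data by Lemma B.2. Their loading spaces are at squared distance of order $\delta^2\tau^2$, that is, of order $T^{-2a}(Tp_1)^{-2}$. The two-point argument applies, and discarding irregular phases costs probability $o(1)$. ∎

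**Lemma B.2.** *If the $\phi_j$ are independent and uniform on the circle, the law of the data given $W$ depends only on the differences $w_{st}-d$.*

*Proof.* For a fixed $j$, consider the angles $\phi_j+\xi_{t,ij}$ modulo $2\pi$. Their Fourier coefficient at an integer vector $k$ is
$$1\{\mathbf 1^\top k=0\}\exp(-k^\top\Omega k/2).$$
Adding one vector to every $w_{st}$, including the diagonal, changes $\Omega$ by a matrix of the form $\mathbf 1v^\top+v\mathbf 1^\top$. No Fourier coefficient changes. ∎

**Lemma B.3.** *Under (B.1), the phase model satisfies D and S for every $\phi$. If $w_{st}=d$ for all $s,t$, it also satisfies E\*.*

*Proof.* Given $W$ and the signs, $\sum_t\operatorname{tr}(A_t^\top E_t)$ is a centered function of $\xi$ with Lipschitz constant at most $(\sum_t\|A_t\|_F^2)^{1/2}$. Also $\|\Omega\|\le3$. For a centered $\ell$-Lipschitz function $g$ of a standard normal vector, $\mathbb Ee^g\le e^{\ell^2/2}$ (Boucheron et al., 2013, Theorem 5.5). This gives S.

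For D we use the Gaussian interpolation identity
$$\operatorname{Cov}\{f(Y),g(Z)\}=\sum_{p,p'}\operatorname{Cov}(Y_p,Z_{p'})\int_0^1\mathbb E\big[\partial_pf(Y)\,\partial_{p'}g(vZ+\sqrt{1-v^2}\,Z')\big]\,dv.\tag{B.3}$$
Here $(Y,Z)$ is centered Gaussian, $Z'$ is an independent copy of $Z$, and $f,g$ are smooth with bounded derivatives.

The signs cancel in products of two entries at the same time, and they make $\mathbb Ee_{t,ij}e_{s,lq}$ zero for $s\ne t$. It thus suffices to check D for the bounded array $\tilde e$. Its law at a single time does not depend on $W$, so each covariance in D is the mean of the corresponding conditional covariance. Given $W$, the columns are independent and centered. Therefore every term with $q\notin\{j,j'\}$ vanishes.

*Terms with $s\ne t$.* By (B.1) and (B.2), the relevant entries of $\Omega$ satisfy $|\mathbb E\Omega_{pp'}|\le2/(Tp_1)$ and $\Omega_{pp'}^2\le4/(Tp_1)$. Apply (B.3) to the two products $f,g$, and then again to its integrand. This gives
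$$\operatorname{Cov}(f,g\mid W)=\sum_{p,p'}\Omega_{pp'}\,\mathbb E\partial_pf\ \mathbb E\partial_{p'}g+O\big(\max\Omega_{pp'}^2\big),$$
where $p,p'$ run over the arguments of $f$ and $g$ that share a column. The coefficients are bounded and nonrandom. Averaging over $W$ shows that each of the $O(Tp_1)$ remaining terms is $O\{1/(Tp_1)\}$.

*Terms with $s=t$.* For different rows, $|\Omega_{pp'}|\le3/p_1$. By (B.3), two products with no row in common have covariance $O(1/p_1)$. Suppose that $l\notin\{i,i'\}$. If all entries of one product lie in row $l$, this bound applies directly. Otherwise exactly one entry, say $e_4$, lies in row $l$, and we use
$$\operatorname{Cov}(e_1e_2,e_3e_4)=\operatorname{Cov}(e_1e_2e_3,e_4)-\mathbb E(e_1e_2)\operatorname{Cov}(e_3,e_4).$$
Only boundedly many remaining terms have $l\in\{i,i'\}$. This proves D.

Finally, let $W$ be constant. The entries $\zeta_{ij}=\lambda T^{-1/2}\sum_{t\in B}\tilde e_{t,ij}$ are centered and independent across columns, and they have bounded moments by S. Their partial derivatives are $O(T^{-1/2})$. For $i\ne l$, (B.2) gives $T^{-1}\sum_{s,t}|\Omega_{si,tl}|\le3/p_1$. By (B.3), products with no row in common again have covariance $O(1/p_1)$. The count in the preceding paragraph now gives E\*. ∎

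## C Proof of the lower bounds in Theorems 3.1 and 3.2

By Section B.1, it remains to prove the lower bound $\gamma(Tp_1)^{-2}$ in two cases:

- **(i)** $a>1$ and $\gamma=\gamma_a$, for Theorem 3.1;
- **(ii)** $p_1\ge T$ and $\gamma=1$, for Theorem 3.2(1).

Set
$$L=\lceil\gamma^{-1/(2a+1)}\rceil,\qquad n_0=\lceil p_1L/T\rceil,\qquad\nu=c_0\gamma/(Tp_1),$$
where $c_0$ is a small absolute constant. In both cases,
$$L\le2\sqrt T,\qquad\gamma L\le2,\qquad\gamma T\le p_1,\qquad Lp_1\ge\sqrt T.$$
Since $p_1\le n_0T/L\le p_1+T/L$, it follows that
$$\nu n_0T/L\le3c_0/(TL).\tag{C.1}$$

**Step 1: the construction.** Divide $[T]$ into $L$ intervals $B_1,\dots,B_L$ of length at most $2T/L$. For each $l$, form a partition of $[T]$ into *cells*. The cells are the single points of $B_l$, together with intervals of length at most $L$ covering the complement of $B_l$. At most $4T/L$ cells are needed, so there are at most $4T$ pairs $(A,l)$ with $A$ a cell of the $l$th partition. Let $A_l(s)$ be the cell containing $s$.

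Attach to each pair $(A,l)$ a deterministic list of vectors $v_{A,l,1},\dots,v_{A,l,n_0}\in\mathbb R^{p_1}$. Independently over pairs, let $w_{A,l}$ be a uniformly chosen member of its list, multiplied by an independent uniform sign. With $\tau^2=\nu/(4T)$, put
$$w_{st}=w_{A_l(s),l}\quad(t\in B_l,\ s\ne t),\qquad w_{tt}=d_\sigma.$$
Drawing from finite lists keeps the hidden vectors independent while bounding $\|W\|$ surely.

Call the lists *regular* if, for every $s$ in the first inequality and every $l$ in the second,
$$\frac1{n_0}\sum_{l,k}\|v_{A_l(s),l,k}\|^2\le2\nu Lp_1,\qquad\Big\|\sum_{A,k}v_{A,l,k}v_{A,l,k}^\top\Big\|\le16\nu n_0T/L.\tag{C.2}$$

Lists of independent $\mathcal N(0,\nu I)$ vectors are regular with probability tending to one. For the first inequality, take a union bound over $T$ chi-squared variables with at least $\sqrt T$ degrees of freedom. For the second, recall that a standard Gaussian $p\times q$ matrix has norm above $\sqrt p+\sqrt q+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). Use $x^2=n_0T/L\ge\sqrt T/2$ and a union bound over $l$.

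**Step 2: norm bounds.** Fix regular lists. By (C.1) and (C.2), every $w_{A,l}$ has squared norm at most $48c_0/T$.

Let $W^\circ$ be the array before its diagonal is set to $d_\sigma$. For $y=(y_t)_{t\le T}$, put $Y_l=\sum_{t\in B_l}y_t$. Then
$$\|W^\circ y\|^2\le L\sum_l\sum_A|A|\,\langle w_{A,l},Y_l\rangle^2\le L^2\,\frac{48c_0}{TL}\sum_l\|Y_l\|^2\le96c_0\|y\|^2.$$
Resetting the diagonal changes the norm by $O(\sqrt{c_0})$. Also $\mathbb Ew_{st}=0$ for $s\ne t$, and $\tau\le\delta/T$. So (B.1) holds for small $c_0$. For regular $\phi$, the model then satisfies B, C, D and S.

Call $P$ a *piece* if it is obtained from $W^\circ$ by restricting $s$ and $t$ to given sets and replacing a given collection of the $w_{A,l}$ by zero. The same calculation gives $\|P\|\le1/8$. Let $A'$ and $B_l'$ be the restricted sets. Since the $w_{A,l}$ are independent and centered,
$$\mathbb EPP^\top=\sum_{A,l}|B_l'|\ \mathbb E\|w_{A,l}\|^2\ \mathbf 1_{A'}\mathbf 1_{A'}^\top,\qquad\mathbb EP^\top P=\bigoplus_l\mathbf 1_{B_l'}\mathbf 1_{B_l'}^\top\otimes\sum_A|A'|\ \mathbb Ew_{A,l}w_{A,l}^\top.$$
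By (C.2), the row sums of the first matrix are at most $4c_0\gamma L$. The blocks of the second have norm at most $32c_0\gamma T/(Lp_1)$. Hence
$$\|\mathbb EPP^\top\|\le s_z^2:=\gamma L,\qquad\|\mathbb EP^\top P\|\le s_\eta^2:=\frac{\gamma T}{Lp_1}.$$
In case (i), we have $\gamma^2\le p_1T^{-2a-1}$ and $L^{-2a-1}\le\gamma\le(2/L)^{2a+1}$. Therefore
$$s_z\le cL^{-a},\qquad s_\eta\le(T/L)^{-a},\qquad s_zs_\eta\le T^{-a}.\tag{C.3}$$

**Step 3: mixing.** Fix $t_0$ and $h\ge1$. Call $[1,t_0]$ the past and $[t_0+h,T]$ the future.

Let $W_-$ collect the past signs $\varepsilon_t$ and all $w_{A,l}$ for which both $A$ and $B_l$ meet the past. Define $W_+$ in the same way for the future. No vector belongs to both collections. Otherwise $A$ and $B_l$ would both contain $t_0$ and $t_0+h$, whereas a cell that meets $B_l$ is a single point.

Among the remaining vectors, let $W_1$ collect those for which $A$ meets the past and $B_l$ meets the future. Let $W_2$ collect the rest. The four collections are independent.

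Given $W$, the past of $(z,\eta)$ in each column has a covariance that depends only on $W_-$ and is at least $7I/8$. The same holds for the future and $W_+$. Split the cross-covariance of past and future as $M_-+M_++M_1+M_2$ according to the four collections. In the coordinates $(z,\eta)$, each summand has the form
$$\begin{pmatrix}0&P\\P'^\top&0\end{pmatrix},$$
where $P$ is a piece with $s$ in the past and $t$ in the future, and $P'$ is a piece with these roles reversed.

For $M_1$ we have $P'=0$, and for $M_2$ we have $P=0$. Thus
$$\|\mathbb EM_iM_i^\top\|\,\|\mathbb EM_i^\top M_i\|\le s_z^2s_\eta^2,\qquad i=1,2.$$

For $M_-$, the piece $P$ is zero unless some $B_l$ meets both past and future. The piece $P'$ is zero unless some cell meets both. Since $M_-^\top M_-=\operatorname{diag}(P'P'^\top,P^\top P)$,
$$\|\mathbb EM_-^\top M_-\|^{1/2}\le s_z1\{h<L\}+s_\eta1\{h<2T/L\}.$$
Reversing time gives the same bound for $\|\mathbb EM_+M_+^\top\|^{1/2}$.

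The pair $(F_t,E_t)$ is a deterministic function of $\varepsilon_t$ and of $(z,\eta)$ at time $t$, so Lemma C.1 below bounds $\rho(h)$. In case (i), together with (C.3), it gives $\rho(h)\le ch^{-a}$. In case (ii) we have $L=1$, and it gives $\rho(1)\le c(T/p_1)^{1/2}$.

**Step 4: the risk.** Take the following independent priors: $\sigma$ is uniform, the phases are uniform, and the list entries are $\mathcal N(0,\nu I)$.

Given $\sigma$, the vectors $Y_{A,l}=d_\sigma-w_{A,l}$ are then independent $\mathcal N(d_\sigma,\nu I)$. There are at most $4T$ of them. Their average is therefore a sufficient statistic with covariance $vI$, where $v\ge\tau^2$.

By Lemma B.2, for regular lists the data are generated from $(Y_{A,l})$ by a kernel that involves neither $\sigma$ nor the lists. Extend this kernel arbitrarily to all values of $(Y_{A,l})$, and use it for irregular lists too.

The loadings are $R_{\sigma,i}\propto\exp(-\delta d_{\sigma,i})$, with a normalization that does not depend on $\sigma$. Lemma B.1 applies with $\mu^2$ of order $\delta^2\tau^2=c_0\gamma/(4T^2p_1^2)$. Under the prior, every estimator thus has
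$$\mathcal D^2(\hat R,R)\ge c\gamma(Tp_1)^{-2}$$
with probability at least $0.04$. Irregular lists and phases have prior probability $o(1)$. Hence the same event has probability at least $0.04-o(1)$ for some $\sigma$ and some regular lists and phases. By Steps 2 and 3, that model belongs to the required class. ∎

The last lemma bounds the maximal correlation of a Gaussian mixture, uniformly in the number of columns. Its starting point is the classical Hermite expansion argument for the maximal correlation of Gaussian vectors.

**Lemma C.1.** *Let $W_-,W_+,W_1,W_2$ be independent. Given them, let $(Y_j,Z_j)$, $j\le p_2$, be i.i.d. centered Gaussian pairs with*
$$\operatorname{Cov}(Y_j)=\Sigma_-(W_-)\succeq I/2,\quad\operatorname{Cov}(Z_j)=\Sigma_+(W_+)\succeq I/2,\quad\operatorname{Cov}(Y_j,Z_j)=M_-+M_++M_1+M_2.$$
*Suppose that each $M_\bullet$ is a function of $W_\bullet$ with norm at most $1/8$, and that $\mathbb EM_1=\mathbb EM_2=0$. Then the maximal correlation between $(W_-,(Y_j)_j)$ and $(W_+,(Z_j)_j)$ is at most $64\varrho$, where*
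$$\varrho=\max\Big\{\|\mathbb EM_-^\top M_-\|^{1/2},\ \|\mathbb EM_+M_+^\top\|^{1/2},\ \max_{i=1,2}\big(\|\mathbb EM_iM_i^\top\|\,\|\mathbb EM_i^\top M_i\|\big)^{1/2}\Big\}.$$

*Proof.* Stacking the pairs replaces each matrix by its Kronecker product with $I_{p_2}$. This changes none of the norms, so we may take $p_2=1$.

Let $f(W_-,Y)$ and $g(W_+,Z)$ have mean zero and variance one. Expand them in Hermite tensors of $\Sigma_-^{-1/2}Y$ and $\Sigma_+^{-1/2}Z$ (Janson, 1997, Chapters 3–4). The coefficient tensors $f_k(W_-)$ and $g_k(W_+)$ can be normalized so that $\sum_k\mathbb E\|f_k\|^2=\sum_k\mathbb E\|g_k\|^2=1$ and
$$\mathbb Efg=\sum_{k\ge0}\mathbb E\big\langle\tilde f_k,\ (M_-+M_++M_1+M_2)^{\otimes k}\,\tilde g_k\big\rangle,$$
where $\tilde f_k=(\Sigma_-^{-1/2})^{\otimes k}f_k$ and $\tilde g_k=(\Sigma_+^{-1/2})^{\otimes k}g_k$. The term $k=0$ vanishes by independence.

For $k\ge1$, expand the tensor power into $4^k$ words. We claim that each word contributes at most
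$$8^{2-k}\varrho\,\|\tilde f_k\|_{L^2}\|\tilde g_k\|_{L^2}$$
in absolute value. There are three cases.

- *The word contains $M_-$ or $M_+$.* If it contains $M_-$, let one copy act on $\tilde g_k$, and bound the other letters by $1/8$. Since $M_-$ is independent of $\tilde g_k$, the resulting tensor has mean squared norm at most $\|\mathbb EM_-^\top M_-\|\,\mathbb E\|\tilde g_k\|^2$. If it contains $M_+$, move one copy onto $\tilde f_k$ instead.
- *The word contains $M_i$ twice, with $i\in\{1,2\}$.* Let one copy act on $\tilde g_k$, and let the transpose of the other act on $\tilde f_k$. Bound the other $k-2$ letters by $1/8$. The Cauchy–Schwarz inequality and the independence of $M_i$ from both tensors give the claim.
- *All other words.* These are $M_1$, $M_2$, $M_1\otimes M_2$ and $M_2\otimes M_1$. They are centered and independent of $(\tilde f_k,\tilde g_k)$, so they contribute zero.

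Finally, $\|\tilde f_k\|\le2^{k/2}\|f_k\|$ and $\|\tilde g_k\|\le2^{k/2}\|g_k\|$. Therefore
$$|\mathbb Efg|\le\sum_{k\ge1}4^k\,2^k\,8^{2-k}\varrho\,\|f_k\|_{L^2}\|g_k\|_{L^2}\le64\varrho.\qquad∎$$
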